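# Capacity at a Distance for Every Key Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Under rotary position embeddings (RoPE), the key-value cache is an associative memory whose capacity depends on the distance to the target. The existing capacity theorem compares a signal kernel with the interference level $\sqrt{V\log N}$, where $N$ is the number of keys and $V$ is the squared Frobenius norm of their covariance. Its success and failure bounds match only for near-flat covariances that are isotropic in each frequency band and uncorrelated across bands. We remove this restriction. For every covariance, we determine up to constant factors the signal needed to guarantee retrieval at all distractor offsets, including its dependence on temperature and error probability. The answer adds to $V$ the value of a semidefinite program, the **alignment energy**. The success bound holds for sub-Gaussian keys and every spectrum. Gaussian keys match it for every integer RoPE base and every head dimension. The new term can change the order of the log-capacity: a signal $S$ always supports $\log N\gtrsim(S^2/V)^{2/3}$, and the exponent $2/3$ is optimal even for consecutive positions. In the extremal example, rotation lowers the capacity of a $d$-dimensional head from $e^{\Omega(d)}$ to $e^{\Theta(d^{2/3})}$.

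## 1 Introduction

An attention head retrieves a cached entry when that entry outscores all the others. Under RoPE (Su et al., 2024), each score passes through a rotation determined by the entry's offset from the query. *The KV Cache as a Rotary Associative Memory* (Anonymous, 2026), cited below as RoAM, analyzes this competition for random keys with covariance $\Sigma$.

Theorem 3 of RoAM guarantees retrieval above an interference level of order $\sqrt{\|\Sigma\|_{\rm op}\log N}$. It proves failure below a level of order $\sqrt{V\log N}$, where $V=\operatorname{Tr}\Sigma^2$, for Gaussian keys with a band-isotropic, well-spread covariance. Appendix B.9 of that paper improves the Gaussian success bound, at the price of correction terms that grow with $\log N$. It leaves three matters open: these corrections, failure without band-isotropy, and the sub-Gaussian case.

The difficulty is that distractors at different offsets see different rotations of the same query. When bands are correlated, some rotations turn the query toward directions in which keys have large variance. A larger cache therefore supplies both more competitors and better-aligned ones. We quantify the second effect and obtain three **results**.

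- **A capacity law for every covariance** (Theorem 1). One threshold is sufficient for sub-Gaussian keys and, up to a constant, necessary for Gaussian keys. This settles the three open matters, up to constants, for guarantees that are uniform over offsets.
- **A threshold for prescribed offsets** (Theorem 2). The alignment energy bounds the error made by treating the distractor scores as independent. When it is small, the worst-case threshold is $(1+o(1))\sqrt{2V\log N}$.
- **A two-thirds law** (Corollary 2 and Theorem 3). In terms of $S^2/V$ alone, the bounds of RoAM guarantee a log-capacity with exponent $1/2$. We raise the exponent to $2/3$ and show that it cannot be raised further.

## 2 The Alignment Energy

### 2.1 Setup and Notation

**Rotation.** Let $d$ be even and identify $\mathbb R^d$ with $\mathbb C^{d/2}$. The $m$-th complex coordinate is the $m$-th *band*, with orthogonal projector $\Pi_m$. A spectrum $(\theta_m)$ defines $\rho(\Delta)z=(e^{i\theta_m\Delta}z_m)_m$. The *geometric comb* with base $b$ has $\theta_m=b^{-2(m-1)/d}$.

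**Ensemble.** We use the ensemble of RoAM. The keys are $k_j=\Sigma^{1/2}g_j$ for $j=1,\dots,N$, with $N\ge2$. The vectors $g_j$ are i.i.d. Their entries are independent and centered, with variance one and $\psi_2$-norm at most $K$, where $K\ge1$. The covariance has trace one and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

The offsets $L_j\ge0$ are fixed before the keys are drawn. The target $J$ has offset $L_J=L$, and the query is $k_J$. Writing $B_\Delta=\Sigma^{1/2}\rho(\Delta)\Sigma^{1/2}$, the scores and the target's softmax weight are
$$s_j=\langle k_J,\rho(-L_j)k_j\rangle=\langle B_{L_j}g_J,g_j\rangle,\qquad a_J=\frac{e^{\beta s_J}}{\sum_je^{\beta s_j}},\qquad \beta>0 .$$
The *signal kernel* is $S(L)=\mathbb Es_J=\operatorname{Tr}B_L$. We have $\|B_\Delta\|_{\rm op}\le\lambda_1$. By Cauchy–Schwarz, $\|B_\Delta\|_F^2\le V$, with equality at $\Delta=0$. Thus $V$ equals the quantity $V_{\rm int}$ of RoAM for every $\Sigma$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

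**Alignment energy.** A matrix is *band-isotropic* if it has the form $\sum_m\mu_m\Pi_m$. For $A\succeq0$, let $\|A\|_{(r)}$ be the sum of its $\min(r,d)$ largest eigenvalues, the Ky Fan norm. Define
$$\Gamma_r=\inf\Big\{\|\Sigma^{1/2}D\Sigma^{1/2}\|_{(r)}:\ D\text{ band-isotropic},\ D\succeq\Sigma\Big\}.\tag{1}$$
This is a semidefinite program of size polynomial in $d$, and it does not involve the frequencies. Throughout,
$$n=\lceil\log N\rceil,\qquad V_n=V+\Gamma_n .$$

Every feasible $D$ has $\Sigma^{1/2}D\Sigma^{1/2}\succeq\Sigma^2$, and $D=\lambda_1I$ is feasible. Hence
$$\lambda_1^2=\Gamma_1\le\Gamma_n\le\lambda_1\|\Sigma\|_{(n)}\le\min\{\lambda_1,\ \lambda_1\sqrt{nV}\}\le\sqrt n\,V.\tag{2}$$
If distinct bands are uncorrelated, then $D=\sum_m\operatorname{Tr}(\Pi_m\Sigma)\Pi_m$ is feasible and gives $\Gamma_n\le\operatorname{Tr}(D\Sigma)\le2V$. Only cross-band correlation can make $V_n$ much larger than $V$.

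### 2.2 Alignment over a Set of Offsets

Given $g_J=g$, a distractor at offset $\Delta$ has standard deviation $\|B_\Delta g\|$. The alignment energy controls these quantities simultaneously.

**Lemma 1 (Uniform concentration).** *Let $g$ be standard Gaussian and $r\ge1$ an integer. For every spectrum and every set $E$ of at most $e^r$ offsets,*
$$\mathbb E\max_{\Delta\in E}\big|\,\|B_\Delta g\|-\|B_\Delta\|_F\big|\le6\sqrt{\Gamma_r}.$$

A converse requires the rotation to reach enough phase patterns. For $\kappa\in(0,1]$, call a spectrum *$\kappa$-Sidon* if
$$\sup_{\Delta\in\mathbb Z_{\ge0}}\operatorname{Re}\sum_mc_me^{i\theta_m\Delta}\ge\kappa\sum_m|c_m|\qquad\text{for all }c\in\mathbb C^{d/2}.$$
Remark 2 of RoAM points out that deployed frequencies can be rationally dependent. This costs only a constant.

**Proposition 1 (Combs are Sidon).** *For every even $d$, the comb with any integer base $b\ge2$ is $\frac14$-Sidon. For all real $b>1$ outside a countable set, it is $1$-Sidon.*

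**Lemma 2 (Aligning offsets).** *Let $g$ be standard Gaussian and let the spectrum be $\kappa$-Sidon. For every integer $r\ge1$, there is a deterministic set $E\subset\mathbb Z_{\ge0}$ with $|E|\le9^r$ and*
$$\mathbb E\max_{\Delta\in E}\|B_\Delta g\|\ge\frac\kappa8\sqrt{\Gamma_r}.$$

Lemma 2 is the main step. Duality and a Grothendieck-type inequality show that the whole orbit of the rotation achieves the value of (1) up to a constant. A random compression to $r$ dimensions then shows that $e^{O(r)}$ offsets suffice, however large $d$ is. Appendix A proves these three statements.

## 3 Capacity for Every Covariance

Define the threshold
$$T=\underbrace{\sqrt{\big(V_n+\lambda_1^2\log(1/\delta)\big)\log(N/\delta)}}_{T_1}+\underbrace{\beta^{-1}\log(N/\delta)}_{T_2}.\tag{3}$$

**Theorem 1 (Capacity at a distance, general covariance).** *Let $\Sigma$, $N$ and $L$ be arbitrary.*

*(i)* Success: *for every spectrum, every choice of offsets and every $\delta\le1/3$, if $S(L)\ge CK^2T$, then $\Pr(a_J\ge1-\delta)\ge1-\delta$.*

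*Now let the keys be Gaussian and the spectrum $\kappa$-Sidon. There are constants $c_\kappa,C_\kappa,\delta_\kappa>0$ depending only on $\kappa$, and distinct integer distractor offsets larger than $L$, such that the following hold for every $\beta$.*

*(ii)* Necessity: *for every $\delta\le\delta_\kappa$, if $S(L)\le c_\kappa T$, then $\Pr(a_J\ge1-\delta)<1-\delta$.*

*(iii)* Failure: *for every $\delta\in(0,1)$, if $N\ge N_0(\kappa,\delta)$ and $S(L)\le c_\kappa\delta\sqrt{V_n\log N}$, then some distractor outscores the target with probability at least $1-\delta$. If $V_n\ge C_\kappa\lambda_1^2\log(3/\delta)$, the factor $\delta$ in the bound on $S(L)$ can be dropped.*

By Proposition 1, the three constants are absolute over all integer bases and all dimensions. For these spectra, parts (i) and (ii) show that no term of (3) can be improved by more than a constant factor where it dominates.

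At fixed $\delta$, the interference level is of order $\sqrt{V_n\log N}$. For band-isotropic $\Sigma$ this is the level $\sqrt{V\log N}$ of RoAM. For general $\Sigma$, Theorem 3 of RoAM has $\lambda_1$ in place of $V_n$, and its Gaussian refinement (Equation 15 there) has $V+\lambda_1\sqrt{nV}+n\lambda_1^2$. By (2), $V_n$ is at most twice either quantity. Section 5 gives an example in which it is smaller than both by a power of $d$.

**Remark 1 (A converse must choose the offsets).** Take $\Sigma=e_1e_1^\top$, $\theta_1=1$ and $L=0$. Then $s_j=\cos(L_j)\,g_{J,1}g_{j,1}$. Since $|\cos L_j|$ can be arbitrarily small at integers, suitable offsets permit retrieval among any number of Gaussian keys.

**Remark 2 (A converse cannot cover every sub-Gaussian law).** Take independent random signs and $L=0$, so that $s_J=1$. Let $\Sigma$ be band-isotropic, with mass $1/2$ spread evenly over $r$ bands and mass $1/2$ spread evenly over the rest. The first $r$ bands contribute at most $1/2$ to any score. Hoeffding's inequality for the other bands gives $\Pr(s_j\ge1)\le e^{-(d-2r)/2}$ for $j\ne J$. For fixed $r$ and large $d$, retrieval therefore succeeds at all offsets with $N=\lfloor e^{d/4}\rfloor$, although $V\ge1/(8r)$.

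Appendix B proves Theorem 1.

## 4 Prescribed Offsets

For a given list of offsets, put $v_j=\|B_{L_j}\|_F^2$. With $\xi_j$ i.i.d. standard normal, define
$$\tau_\beta=\frac1\beta\,\mathbb E\log\sum_{j\ne J}e^{\beta\sqrt{v_j}\,\xi_j},\qquad \gamma_\beta=\frac1\beta\log\frac{a_J}{1-a_J}.$$
At $\beta=\infty$ these mean $\mathbb E\max_{j\ne J}\sqrt{v_j}\,\xi_j$ and the margin $s_J-\max_{j\ne J}s_j$.

**Theorem 2 (Margin at prescribed offsets).** *For Gaussian keys, every covariance, spectrum and list of offsets, and every $\beta\in(0,\infty]$,*
$$\mathbb E\big|\gamma_\beta-(S(L)-\tau_\beta)\big|\le3\sqrt V+12\sqrt{\Gamma_n\log N}.$$
*If $\Sigma$ is band-isotropic, $\Gamma_n$ may be replaced by $\lambda_1^2$.*

**Corollary 1 (Sharp constant).** *Consider Gaussian caches with $N\to\infty$ and arbitrary spectra. Suppose that $\Gamma_n=o(V)$, or that $\Sigma$ is band-isotropic and $\lambda_1^2=o(V)$. Fix $\varepsilon>0$.*

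*(i) If $S(L)\ge(1+\varepsilon)\sqrt{2V\log N}$, then for all offsets the target scores highest with probability $1-o(1)$.*

*(ii) If $S(L)\le(1-\varepsilon)\sqrt{2V\log N}$, this probability is $o(1)$ for some distinct integer offsets. In the band-isotropic case it is $o(1)$ for all offsets.*

This asymptotically closes the factor-four gap in Corollary 9 of RoAM. Both proofs appear in Appendix C.

## 5 The Two-Thirds Law

The bound $\Gamma_n\le\sqrt n\,V$ limits what cross-band correlation can cost.

**Corollary 2 (Guaranteed capacity).** *Let $\delta\le1/3$ and $S(L)>0$. For every covariance, spectrum and list of offsets, the target scores highest with probability at least $1-\delta$ whenever*
$$\log N\le c(K,\delta)\,\big(S(L)^2/V\big)^{2/3},$$
*where $c(K,\delta)>0$ depends only on $K$ and $\delta$.*

An ordinary cache, with one key at each position, attains this exponent.

**Theorem 3 (The exponent is optimal).** *Fix $\varepsilon\in(0,1)$, let $d\to\infty$, and put $p=\lceil16\varepsilon^{-4/3}d^{2/3}\rceil$. For every comb with $e^{6p}\le b\le e^d$, there is a covariance for which Gaussian keys have the following properties.*

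*(i) $1/d\le V\le(1+2\varepsilon)^2/d$. The signal kernel is within $O_\varepsilon(d^{-1/6})$ of the kernel of $I/d$, uniformly in $L$.*

*(ii) If the offsets are $0,1,\dots,N-1$ with $N\ge e^{6p}$, the target scores highest with probability $o(1)$, whatever its position.*

*(iii) Fix $\delta\in(0,1)$ and replace the rotation by the identity. For large $d$, the target scores highest with probability at least $1-\delta$ whenever $\log N\le\delta d/300$.*

At any distance where $S(L)$ is bounded below by a positive constant, this head has log-capacity $\Theta(d^{2/3})$. The success bounds of RoAM certify only order $d^{1/2}$, because the construction has $\lambda_1\asymp d^{-1/2}$. Extending the band-isotropic law to this head would wrongly predict order $d$. Appendix D gives the proofs.

## 6 Related Work

The closest work is RoAM, which supplies the model, the signal kernel and the questions answered here. We also follow its method of conditioning on the target key. Exponential capacity without positional rotation was studied by Demircigil et al. (2017) and Ramsauer et al. (2021). Lucibello & Mézard (2024) derive exact thresholds through the random energy model, and the constant in Corollary 1 is the usual Gaussian extreme-value constant of that model. Park (2026) obtains sharp retrieval thresholds when distractor scores are correlated within clusters. Our keys are independent, and the correlation lies between their coordinates. For RoPE, Xu et al. (2024) and Wu et al. (2026) bound usable context length, and Bruno et al. (2026) study scaling limits of the attention weights.

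Several ideas in the proofs are borrowed. Minimizing a Ky Fan norm over enclosing ellipsoids, treating the longest axes separately, and certifying optimality by duality appear in Nikolov's (2015) work on differential privacy. Step 2 in the proof of Lemma 2 is a block form of the little Grothendieck inequality (see Pisier, 2012). Proposition 1 uses the classical Riesz product argument for lacunary sets (Rudin, 1962, Chapter 5).

## 7 Conclusion

The worst-case interference in a rotary memory is governed by $V+\Gamma_{\lceil\log N\rceil}$, which can be computed from the key covariance. It is comparable to $V$ when bands are uncorrelated. Correlation between bands can enlarge it by a factor of order $\sqrt{\log N}$, and by no more.

**Limitations.** The results concern independent keys and a query equal to the target key, and we report no measurements on trained models. The offsets in Theorem 1(ii) and (iii) may lie outside a practical context window. For a prescribed window, Theorem 2 is informative only when its error term is small. Proposition 1 does not cover rescaled spectra. The constants are not optimized, and Theorem 3 is asymptotic, with a base that grows with $d$.

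## A The Alignment Energy

### A.1 Standard tools

In the appendices, $g$ is a standard Gaussian vector and $\xi$ a standard normal variable. We use the following published results.

- **(T1) Gaussian concentration.** If $f$ is $\ell$-Lipschitz, then $\operatorname{Var}f(g)\le\ell^2$. Each one-sided deviation from the mean by more than $x\ell$ has probability at most $e^{-x^2/2}$.
- **(T2) Hanson–Wright** (Vershynin, 2018, Theorem 6.2.1). For a square matrix $B$ and $u\ge1$, we have $|g_J^\top Bg_J-\operatorname{Tr}B|\le CK^2(\|B\|_F\sqrt u+\|B\|_{\rm op}u)$ except with probability $e^{-u}/4$. In the Gaussian case, the variance is at most $2\|B\|_F^2$.
- **(T3) Sub-Gaussian comparison.** We have $\|\langle x,g_j\rangle\|_{\psi_2}\le CK\|x\|$. Consequently, Talagrand's theorem in its tail form (Liaw et al., 2016, Theorem 4.1) applies. For a bounded set $U\ni0$, except with probability $e^{-u}$,
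$$\sup_{x\in U}\langle x,g_J\rangle\le CK\Big(\mathbb E\sup_{x\in U}\langle x,g\rangle+\sqrt u\,\sup_{x\in U}\|x\|\Big).$$
- **(T4) Chevet–Gordon** (Gordon, 1985). If $G$ is a $d\times r$ standard Gaussian matrix, then $\mathbb E\|AG\|_{\rm op}\le\|A\|_F+\sqrt r\,\|A\|_{\rm op}$.
- **(T5) S-inequality** (Latała & Oleszkiewicz, 1999). Let $F$ be a nonzero seminorm. Let $\mu$ and $z=0.674\ldots$ be the medians of $F(g)$ and $|\xi|$. Then $\Pr(F(g)\le y\mu)\le\Pr(|\xi|\le yz)$ for $0\le y\le1$, and the reverse inequality holds for $y\ge1$.

We also need three simple bounds, valid for any matrix $A$, any $x\ge0$ and any $\epsilon\in(0,1]$:
$$\mathbb E\|Ag\|\ge\sqrt{2/\pi}\,\|A\|_F,\tag{4}$$
$$\Pr(\xi\ge x)\ge e^{-x^2}/3,\tag{5}$$
$$\Pr\big(F(g)\le\epsilon\,\mathbb EF(g)/3\big)\le\epsilon.\tag{6}$$
For (4), diagonalize $A^\top A$ and use $(\sum_i w_i\xi_i^2)^{1/2}\ge\sum_i w_i|\xi_i|$ for probability weights $w_i$. For (5), integrate $e^{-(x+y)^2/2}\ge e^{-x^2-y^2}$ over $y\ge0$. For (6), integrating the upper tail in (T5) gives $\mathbb EF(g)\le\mu(1+\sqrt{2/\pi}/z)\le3\mu$. The probability is then at most $\Pr(|\xi|\le\epsilon z)\le\epsilon$.

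### A.2 Proof of Lemma 1

Fix $D$ feasible in (1), and put $A=\Sigma^{1/2}D\Sigma^{1/2}$ and $\sigma^2=\|A\|_{(r)}$. Since $D$ commutes with the rotation, $\rho(\Delta)^\top\Sigma\rho(\Delta)\preceq D$. Hence $B_\Delta^\top B_\Delta\preceq A$ for every $\Delta$.

Let $P$ project onto the $\min(r,d)$ leading eigenvectors of $A$. Then
$$\mathbb E\sup_\Delta\|B_\Delta Pg\|\le\mathbb E\|A^{1/2}Pg\|\le\sigma,\qquad\|B_\Delta P\|_F\le\sigma .$$
The remaining eigenvalues of $A$ are at most $\sigma^2/r$. Thus $X_\Delta=\|B_\Delta(I-P)g\|$ is Lipschitz in $g$ with constant $\ell=\sigma/\sqrt r$.

Since $\mathbb EX_\Delta^2=\|B_\Delta(I-P)\|_F^2$, the variance bound in (T1) gives
$$\big|\mathbb EX_\Delta-\|B_\Delta(I-P)\|_F\big|\le\ell\le\sigma .$$
The tail bound in (T1) and a union bound give
$$\mathbb E\max_{\Delta\in E}|X_\Delta-\mathbb EX_\Delta|^2\le\ell^2\int_0^\infty\min\{1,2e^{r-s/2}\}\,ds\le\ell^2(2r+4)\le6\sigma^2 .$$
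By the triangle inequality, the expectation in the lemma is at most $(3+\sqrt6)\sigma\le6\sigma$. Take the infimum over $D$. ∎

### A.3 Proof of Proposition 1

**Arithmetic of the comb.** Let $b\ge2$ be an integer and $q=b^{2/d}$. Let $f$ be the least positive integer for which $h=q^f$ is rational. Since $h>1$ is a rational algebraic integer, it is an integer and $h\ge2$.

The minimal polynomial of $q$ divides $x^f-h$. If its degree is $f'$, its rational constant term has modulus $q^{f'}$, which forces $f'=f$. Therefore $1,q^{-1},\dots,q^{-(f-1)}$ are linearly independent over $\mathbb Q$.

Write $m-1=i+fl$ with $0\le i<f$, so that $\theta_m=q^{-i}h^{-l}$. Call $i$ the *class* of $m$. An integer combination of frequencies is algebraic. If it lies in $2\pi\mathbb Z$, it is zero because $\pi$ is transcendental, and then its part in each class is zero.

Given $c$, let $\mathcal I$ be the set of bands with $l$ even or the set with $l$ odd, chosen so that $\sum_{m\in\mathcal I}|c_m|\ge\frac12\sum_m|c_m|$. For $\epsilon\in\{0,\pm1\}^{\mathcal I}$, we claim the following modulo $2\pi$.

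1. $\sum_m\epsilon_m\theta_m\equiv0$ only if $\epsilon=0$.
2. $\sum_m\epsilon_m\theta_m\equiv\theta_{m_0}$ only if $m_0\in\mathcal I$ and $\epsilon$ is the indicator of $m_0$.

Within a class, consecutive frequencies of $\mathcal I$ have ratio $h^2\ge4$. Those below a given frequency thus sum to less than one third of it. So there is no nontrivial relation on $\mathcal I$ with integer coefficients of modulus at most two. This proves claim 1, and claim 2 for $m_0\in\mathcal I$.

Suppose the congruence in claim 2 holds with $m_0\notin\mathcal I$. The terms in the class of $m_0$ then sum to $\theta_{m_0}$. If $\theta$ is the largest frequency occurring among them, their sum has modulus in $(2\theta/3,4\theta/3)$. But $\theta_{m_0}/\theta$ is an odd power of $h$, a contradiction.

**Riesz product.** Let $\mathcal M$ denote the Cesàro mean over $\Delta\in\mathbb Z_{\ge0}$. Then $\mathcal M(e^{i\omega\Delta})$ is one if $\omega\in2\pi\mathbb Z$ and zero otherwise. Put
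$$R(\Delta)=\prod_{m\in\mathcal I}\big(1+\cos(\theta_m\Delta+\arg c_m)\big)\ge0 .$$
Expanding in exponentials and using the two claims gives
$$\mathcal MR=1,\qquad\mathcal M\Big(R\cdot\operatorname{Re}\sum_mc_me^{i\theta_m\Delta}\Big)=\frac12\sum_{m\in\mathcal I}|c_m|\ge\frac14\sum_m|c_m| .$$
The supremum is at least this weighted mean.

**Real bases.** A nontrivial integer relation among $2\pi,\theta_1,\dots,\theta_{d/2}$ is a polynomial equation in $1/q$. The polynomial is nonzero because $\pi$ is irrational. Only countably many bases satisfy any such equation. For the others, Kronecker's theorem makes the forward orbit dense in the torus, so $\kappa=1$. ∎

### A.4 Proof of Lemma 2

Define the seminorm $\Phi(x)=\sup_{\Delta\in\mathbb Z_{\ge0}}\|B_\Delta x\|$. For $y\in\mathbb R_{\ge0}^{d/2}$, define
$$\nu(y)=\sup_{\|z\|\le1}\sum_my_m\|\Pi_m\Sigma^{1/2}z\| .$$
The function $\nu$ is convex, positively homogeneous and nondecreasing in each coordinate. Write $[k]=(\|\Pi_mk\|)_m$. We have
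$$\langle z,B_\Delta x\rangle=\operatorname{Re}\sum_m\overline{(\Sigma^{1/2}z)_m}\,(\Sigma^{1/2}x)_m\,e^{i\theta_m\Delta}.$$
Applying the Sidon property and then taking the supremum over $z$ gives
$$\Phi(x)\ge\kappa\,\nu\big([\Sigma^{1/2}x]\big).\tag{7}$$

**Step 1: duality.** For $A\succeq0$, the norm $\|A\|_{(r)}$ is the maximum of $\operatorname{Tr}(AQ)$ over the compact convex set $\{0\preceq Q\preceq I,\ \operatorname{Tr}Q\le r\}$. By the minimax theorem, some $Q$ in this set satisfies
$$\operatorname{Tr}(D\Sigma^{1/2}Q\Sigma^{1/2})\ge\Gamma_r\quad\text{for all feasible }D .$$
With $y_m=\|\Pi_m\Sigma^{1/2}Q^{1/2}\|_F$, this says
$$\inf\Big\{\sum_m\mu_my_m^2:\ \sum_m\mu_m\Pi_m\succeq\Sigma\Big\}\ge\Gamma_r .$$
This semidefinite program is strictly feasible and bounded below, so its dual attains the same value. Hence there is $X\succeq0$ with $\operatorname{Tr}(\Pi_mX)=y_m^2$ for all $m$ and $\operatorname{Tr}(\Sigma X)\ge\Gamma_r>0$.

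**Step 2: Gaussian rounding.** Put $H=\Sigma^{1/2}X^{1/2}/\sqrt{\operatorname{Tr}(\Sigma X)}$, so that $\|H\|_F=1$. By Cauchy–Schwarz and (4),
$$\begin{aligned}\sqrt{\operatorname{Tr}(\Sigma X)}&=\sum_m\langle\Pi_mX^{1/2},\Pi_m\Sigma^{1/2}H\rangle_F\le\sum_my_m\|\Pi_m\Sigma^{1/2}H\|_F\\&\le\sqrt{\pi/2}\ \mathbb E\sum_my_m\|\Pi_m\Sigma^{1/2}Hg\|\\&\le\sqrt{\pi/2}\ \nu(y)\,\mathbb E\|Hg\|\le\sqrt{\pi/2}\ \nu(y).\end{aligned}$$
By (4) again, $\mathbb E[\Sigma^{1/2}Q^{1/2}g]\ge\sqrt{2/\pi}\,y$ coordinatewise, where the brackets denote the vector of band norms. Jensen's inequality and (7) now yield
$$\mathbb E\,\Phi(Q^{1/2}g)\ge\kappa\sqrt{2/\pi}\,\nu(y)\ge\frac{2\kappa}\pi\sqrt{\Gamma_r}.$$

**Step 3: compression to $r$ dimensions.** Let $Z=Q^{1/2}G$ with $G$ as in (T4), and let $h\sim\mathcal N(0,I_r)$ be independent of $G$. Given $h$, the vector $Gh$ has the law of $\|h\|g$. By (4), $\mathbb E\|h\|\ge\sqrt{2r/\pi}$. Since $(2/\pi)^{3/2}>1/2$,
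$$\mathbb E\,\Phi(Zh)=\mathbb E\|h\|\cdot\mathbb E\,\Phi(Q^{1/2}g)>\frac\kappa2\sqrt{r\Gamma_r}.$$
By (T4), $\mathbb E\|Z\|_{\rm op}\le2\sqrt r$. Some realization of $Z$ therefore satisfies $\mathbb E_h\Phi(Zh)>\frac\kappa4\sqrt{\Gamma_r}\,\|Z\|_{\rm op}$. Fix it and rescale so that $\|Z\|_{\rm op}=1$.

**Step 4: selecting offsets.** The seminorm $h\mapsto\Phi(Zh)$ is a norm on a quotient of $\mathbb R^r$. By the volume bound, its unit sphere has a $\frac14$-net, in that same norm, of at most $9^r$ points. For each net point $h_0$, choose $\Delta$ with $\|B_\Delta Zh_0\|\ge3/4$. Let $E$ be the set of chosen offsets, and put $F_E(x)=\max_{\Delta\in E}\|B_\Delta x\|$.

Since $\|B_\Delta x\|\le\Phi(x)$, the triangle inequality gives $F_E(Zh)\ge\frac12\Phi(Zh)$ for every $h$. Finally, $g$ has the law of $Zh+(I-ZZ^\top)^{1/2}g'$, with $g'$ an independent standard Gaussian vector. Jensen's inequality in $g'$ gives
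$$\mathbb EF_E(g)\ge\mathbb EF_E(Zh)\ge\frac\kappa8\sqrt{\Gamma_r}.\qquad∎$$

## B Capacity for Every Covariance

Throughout this appendix, $t=\log(1/\delta)$.

### B.1 Proof of Theorem 1: success

The seminorm $F(x)=\max_{j\ne J}\|B_{L_j}x\|$ is the support function of a set that contains $0$ and has radius at most $\lambda_1$. Lemma 1 gives $\mathbb EF(g)\le\sqrt V+6\sqrt{\Gamma_n}\le7\sqrt{V_n}$. By (T3), except with probability $\delta/3$,
$$F(g_J)\le CK\sqrt{V_n+\lambda_1^2t}.$$
Given $g_J$, each distractor score has $\psi_2$-norm at most $CKF(g_J)$. By a union bound, except with probability $\delta/3$,
$$\max_{j\ne J}s_j\le CKF(g_J)\sqrt{\log(N/\delta)}.$$
By (T2), except with probability $\delta/3$,
$$s_J\ge S(L)-CK^2(\sqrt{Vt}+\lambda_1t).$$
On these three events, the margin is at least $S(L)-CK^2T_1$. This is at least $T_2$ when the constant in the theorem is large enough. Then $(1-a_J)/a_J\le Ne^{-\beta T_2}=\delta$, so $a_J\ge1-\delta$. ∎

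### B.2 Construction of the offsets

Put $M=\lfloor\sqrt{N-1}\rfloor$ and $r=\lfloor\log_{100}(N-1)\rfloor$. Then $N\le4M^2$ and $n\le5(r+1)$.

If $r\ge1$, let $E$ be the set from Lemma 2 with $0$ added. Then $|E|\le10^r\le M$. Also $\Gamma_n\le10\Gamma_r$, because $n\le10r$. If $r=0$, let $E=\{0\}$; in this case (2) gives $V_n\le4V$.

Put $F=F_E$. We have $F(x)\ge\|\Sigma x\|$, so (4) gives $\mathbb EF(g)\ge\sqrt{2V/\pi}$. Together with Lemma 2, this shows in both cases that
$$\mathbb EF(g)\ge\frac\kappa{30}\sqrt{V_n}.\tag{8}$$

Let $\lambda_+$ be the least positive eigenvalue of $\Sigma$. By compactness of the torus, there are arbitrarily large integers $h$ with $\|\rho(h)-I\|_{\rm op}\le\frac12\sqrt{\lambda_+/\lambda_1}$. For such $h$ and all $\Delta$ and $x$,
$$\|(B_{\Delta+h}-B_\Delta)x\|\le\tfrac12\sqrt{\lambda_+}\,\|\Sigma^{1/2}x\|\le\tfrac12\|\Sigma x\|\le\tfrac12F(x).$$
Hence $F_{E+h}\ge F/2$.

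Choose $M$ disjoint translates of $E$ of this kind, all beyond $L$. They contain at most $M^2\le N-1$ offsets. Place a distractor at each, and place any remaining distractors at other distinct integers beyond $L$.

Now write $g=g_J$ and condition on it. Each translate contains a distractor whose score has standard deviation at least $F(g)/2$. These $M$ scores are conditionally independent centered Gaussians. By (5), for $x\ge0$,
$$\Pr\Big(\max_{j\ne J}s_j\ge\tfrac12xF(g)\ \Big|\ g\Big)\ge1-\exp\big(-Me^{-x^2}/3\big).\tag{9}$$

### B.3 Proof of Theorem 1: necessity

**The interference term.** Let $u=\eta t$, where $\eta\le1/4$ depends only on $\kappa$ and is fixed below. Choose $\delta_\kappa$ so that $u\ge1$ and $t\ge7$. Put $W=\sqrt{V_n+\lambda_1^2u}$ and $c_1=\kappa/300$.

By (6) and (8), $F(g)\ge\kappa\sqrt{V_n}/180$ with probability at least $1/2$. Also $F(g)\ge\lambda_1|\xi|$, where $\xi$ is the coordinate of $g$ along a leading eigenvector of $\Sigma$. By (5), $F(g)\ge\lambda_1\sqrt u$ with probability at least $\frac23e^{-u}$. One of $\sqrt{V_n}$ and $\lambda_1\sqrt u$ is at least $W/\sqrt2$, so
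$$\Pr\big(F(g)\ge c_1W\big)\ge e^{-u}/2 .$$
By (T2), there is an absolute constant $C_1$ such that $s_J\le S(L)+C_1\sqrt u\,W$ except with probability $e^{-u}/4$. These two events depend only on $g$, and they hold together with probability at least $e^{-u}/4\ge e^{-t/4}/4$.

Apply (9) with $x^2=\log M+t/4$. Its right side is at least $e^{-t/4}/6$. Thus, with probability at least $e^{-t/2}/24>\delta$,
$$\max_{j\ne J}s_j-s_J\ge W\big(\tfrac12c_1x-C_1\sqrt{\eta t}\big)-S(L).$$
Fix $\sqrt\eta=\min\{1/2,\ c_1/(8C_1)\}$. Since $\sqrt t\le2x$, the right side is at least $c_1xW/4-S(L)$. Moreover, $\log(N/\delta)\le8x^2$ and $W^2\ge\eta(V_n+\lambda_1^2t)$. With $c_2=c_1\sqrt\eta/12$, we conclude that
$$S(L)<c_2T_1\quad\Longrightarrow\quad\Pr(a_J<1/2)>\delta .$$
Take $c_\kappa=\min\{c_2/10,\ \kappa/4000\}$. If $T_2\le8T_1$, then $S(L)\le9c_\kappa T_1<c_2T_1$, which proves (ii) in this case.

**The temperature term.** Suppose $T_2>8T_1$. Then $S(L)\le T_2/8$ and $2\sqrt V\le2T_1<T_2/4$. Since $\operatorname{Var}s_J\le2V$, Chebyshev's inequality gives $s_J\le T_2/2$ with probability at least $1/2$.

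Given $g$, the sum of the distractor scores is symmetric, so it is nonnegative with probability at least $1/2$. When it is nonnegative, convexity gives $\sum_{j\ne J}e^{\beta s_j}\ge N-1\ge N/2$. Hence, with probability at least $1/4>\delta$,
$$\frac{1-a_J}{a_J}\ge\frac N2e^{-\beta T_2/2}=\frac{\sqrt{N\delta}}2>\frac\delta{1-\delta}.$$
This inequality means $a_J<1-\delta$. ∎

### B.4 Proof of Theorem 1: failure

For $N$ large in terms of $\delta$, each of the following fails with probability at most $\delta/3$:
$$F(g)\ge\frac{\kappa\delta}{270}\sqrt{V_n},\qquad s_J\le S(L)+\sqrt{6V/\delta},\qquad\max_{j\ne J}s_j\ge\frac16F(g)\sqrt{\log N}.$$
The first follows from (6) and (8), and the second from Chebyshev's inequality. The third is (9) with $x^2=\frac19\log N$, since $M\ge\sqrt N/2$. On all three events,
$$\max_{j\ne J}s_j-s_J\ge\Big(\frac1{1620}-\frac1{4000}\Big)\kappa\delta\sqrt{V_n\log N}-\sqrt{6V/\delta}.$$
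Since $V\le V_n$, this is positive for $N\ge N_0(\kappa,\delta)$.

For the last assertion, take $C_\kappa=7200/\kappa^2$. The function $F$ is $\lambda_1$-Lipschitz. By (T1) and (8), except with probability $\delta/3$,
$$F(g)\ge\frac\kappa{30}\sqrt{V_n}-\lambda_1\sqrt{2\log(3/\delta)}\ge\frac\kappa{60}\sqrt{V_n}.$$
Using this as the first event removes the factor $\delta$. ∎

## C Prescribed Offsets

### C.1 Proof of Theorem 2

Jointly with $g=g_J$, the distractor scores have the law of $(\|B_{L_j}g\|\,\xi_j)_{j\ne J}$, with the $\xi_j$ independent of $g$. Let $\Lambda(x)=\beta^{-1}\log\sum_{j\ne J}e^{\beta x_j}$, read as the maximum when $\beta=\infty$. Then $\gamma_\beta=s_J-\Lambda(s)$, and $\Lambda$ is $1$-Lipschitz in the maximum norm.

Lemma 1, independence, and the bound $\mathbb E\max_{j\ne J}|\xi_j|\le\sqrt{2\log(2N)}\le2\sqrt{\log N}$ give
$$\mathbb E\big|\Lambda(s)-\Lambda\big((\sqrt{v_j}\,\xi_j)_j\big)\big|\le12\sqrt{\Gamma_n\log N}.$$
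The variable $\Lambda((\sqrt{v_j}\,\xi_j)_j)$ has mean $\tau_\beta$, and its variance is at most $V$ by (T1). Also $\mathbb E|s_J-S(L)|\le\sqrt{2V}$. Adding the three errors proves the bound.

If $\Sigma$ is band-isotropic, then $\|B_\Delta g\|=\|\Sigma g\|$ and $\|B_\Delta\|_F^2=V$ for all $\Delta$. Apply Lemma 1 with $E=\{0\}$ and $r=1$ instead. ∎

### C.2 Proof of Corollary 1

Theorem 2 and Markov's inequality show that
$$\frac{\gamma_\infty-(S(L)-\tau_\infty)}{\sqrt{V\log N}}\to0$$
in probability, uniformly over offsets. Since $v_j\le V$, we always have $\tau_\infty\le\sqrt{2V\log N}$. This proves (i).

For (ii), choose distinct integer offsets with $\rho(L_j)$ so close to $I$ that $v_j=(1-o(1))V$ uniformly in $j$. In the band-isotropic case, every offset has $v_j=V$. Since $\mathbb E\max_{j\ne J}\xi_j\sim\sqrt{2\log N}$, we get $\tau_\infty=(1-o(1))\sqrt{2V\log N}$. ∎

## D The Two-Thirds Law

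### D.1 Proof of Corollary 2

By (2), $V_n+\lambda_1^2\log(1/\delta)\le(1+\sqrt n+\log(1/\delta))V$. Hence $T_1\le C(\delta)\sqrt V(\log N)^{3/4}$. For small enough $c(K,\delta)$, the hypothesis gives $S(L)\ge2CK^2T_1$, with $C$ the constant of Theorem 1(i). Apply that result with $\beta$ so large that $T_2\le T_1$. A weight $a_J\ge2/3$ forces the target to score highest. ∎

### D.2 Proof of Theorem 3

**The covariance.** The logarithms of the comb frequencies descend from $0$ to at most $2-6p$, in steps of size at most $2$. We can therefore choose bands $m_1,\dots,m_p$ with frequencies
$$\omega_i\in[e^{-p-4i-2},\,e^{-p-4i}].$$
In particular, $\omega_i/\omega_{i+1}\ge e^2>4$. Let $\Pi=\sum_i\Pi_{m_i}$, and let $w$ be a unit vector with $\|\Pi_{m_i}w\|=p^{-1/2}$ for each $i$. Define
$$\Sigma=\frac{1-\alpha-\zeta}d\,I+\frac\zeta{2p}\,\Pi+\alpha\,ww^\top,\qquad\alpha=\frac\varepsilon{\sqrt d},\qquad\zeta=\varepsilon\sqrt{\frac{2p}d}.$$
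Here $\zeta=\Theta_\varepsilon(d^{-1/6})$, so for large $d$ this is a covariance of trace one.

**Part (i).** The triangle inequality gives $\|\Sigma\|_F\le(1+2\varepsilon)/\sqrt d$, and the trace condition gives $V\ge1/d$. The trace norm of $\Sigma-I/d$ is at most $2(\alpha+\zeta)$. Since $S(L)=\operatorname{Tr}(\rho(L)\Sigma)$, this also bounds the difference between the two kernels.

**Part (ii).** Put $Y=p^{-1/2}\sum_i\|\Pi_{m_i}k_J\|$. Each chosen band has $\operatorname{Tr}(\Pi_{m_i}\Sigma)\ge\zeta/p$, so (4) gives $\mathbb EY\ge\sqrt{2\zeta/\pi}$. As a function of $g_J$, $Y$ is $\sqrt{\lambda_1}$-Lipschitz, so $\operatorname{Var}Y\le\lambda_1\le\sqrt V=o(\zeta)$. Also $\|k_J\|^2$ has mean one and variance $2V$. Hence, with probability $1-o(1)$,
$$Y\ge\tfrac12\sqrt\zeta,\qquad s_J\le\|k_J\|^2<2 .$$
Condition on such a target key. For some phases $\varphi_i$,
$$\langle w,\rho(\Delta)k_J\rangle=p^{-1/2}\sum_i\|\Pi_{m_i}k_J\|\cos(\omega_i\Delta+\varphi_i).$$

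The set on which the $i$-th cosine is at least $1/2$ is a periodic union of closed intervals of length $2\pi/(3\omega_i)$. Every closed interval of four times that length contains one of them. Start from $[0,8\pi/(3\omega_p)]$ and choose nested intervals for $i=p,p-1,\dots,1$. This is possible because $\omega_i/\omega_{i+1}>4$.

All $p$ cosines are at least $1/2$ on the last interval. That interval lies in $[0,9e^{5p+2}]\subset[0,N-1]$ and has length at least $2e^{p+4}$. It thus contains at least $e^p$ distractor offsets.

At each of these offsets, the conditional variance of the score is at least
$$\alpha\langle w,\rho(\Delta)k_J\rangle^2\ge\frac{\alpha Y^2}4\ge\frac{\alpha\zeta}{16}\ge\frac5p,$$
because $\alpha\zeta p=\sqrt2\,\varepsilon^2p^{3/2}/d\ge64\sqrt2$. By (5), each of these scores is at least $2$ with conditional probability at least $e^{-4p/5}/3$. They are conditionally independent, so one of them is at least $2$ except with probability $\exp(-e^{p/5}/3)=o(1)$. That distractor outscores the target.

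**Part (iii).** Without rotation, $s_J=\|k_J\|^2>1/2$ except with probability $8V=o(1)$. Every distractor has conditional variance $\|\Sigma g_J\|^2$. By Markov's inequality, this is at most $3V/\delta\le27/(\delta d)$ except with probability $\delta/3$. On that event, the conditional probability that some distractor reaches $1/2$ is at most $Ne^{-\delta d/216}$. This is $o(1)$ when $\log N\le\delta d/300$. ∎
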